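# Rounds and Bits for Symmetry Breaking through a Shared Aggregate: Random Noise versus Unique IDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random noise and unique IDs both let communicating agents with shared weights produce any prescribed multiset of actions. We determine how much communication this takes when, in each of $r$ rounds, all $n$ agents receive one shared aggregate of their messages. The aggregate may be a sum, a maximum, or any other commutative and associative operation.

With noise, $2\le K\le n^{1/5}$ actions and success probability $2/3$, the optimal total number of bits is
$$\Theta\big(K\log n\,(1+4^{-r}\log_K n)\big).$$
For fixed observation and action sets and $r\ge2$, this is also the cost of expressing every equivariant joint policy to constant accuracy.

With unique IDs, we consider deterministic protocols that must work for every team drawn from a roster of polynomial size $N\ge n^3$. For a fixed number of actions, the optimal cost is $n^{1/(r+1)}$ up to logarithmic factors. In this setting, one round with noise therefore needs $\Theta(\log^2 n)$ bits, while any constant number of rounds with IDs needs polynomially many.

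## 1 Introduction

Cooperating agents often have to divide a task: exactly so many push, so many scout, and the rest wait. Agents with the same weights and observations cannot do this unless something tells them apart. Morris, Barrett and Pretorius [1] formalized the requirement as *targeting* a multiset of actions. They proved that communication based on graph neural networks (GNNs) can target any multiset once observations are augmented with either random noise or unique IDs.

Their theorems give the two augmentations the same expressive power and place no limit on communication. The construction hands out actions one agent at a time, using $n+1$ additional layers. They remark that richer readouts can shorten it. Practical protocols such as CommNet [2] and IC3Net [3] use a few rounds and a narrow channel, so whether they can express an arbitrary policy is a quantitative question. Later results on representation [6, 7], broadcasting every agent's noise [8], and error exponents for a fixed team size [9] do not give the trade-off between rounds and bits.

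In this paper, we find that trade-off for protocols that communicate through a shared aggregate. The bounds are tight up to constants for noise, and up to logarithmic factors for IDs. Table 1 shows the case of a fixed number of actions.

**Table 1.** Cost of targeting every multiset over a fixed action set. Noise protocols succeed with probability $2/3$. ID protocols are deterministic and succeed on every team from a roster of size $n^3\le N\le n^{O(1)}$.

| | Random noise | Unique IDs |
|---|---|---|
| Bits in one round | $\Theta(\log^2 n)$ | $\tilde\Theta(\sqrt n)$ |
| Bits in $r$ rounds | $\Theta(\log n+4^{-r}\log^2 n)$ | $\tilde\Theta(n^{1/(r+1)})$ |
| Rounds for polylogarithmic cost | $1$ | $\Theta(\log n/\log\log n)$ |

The main work is in the lower bounds. A protocol may choose *any* division with the right sizes, so there is no particular function that it must compute. For noise, we develop a round elimination argument showing that the chosen groups can be forecast before any communication. For IDs, we construct a team from blocks that the protocol cannot distinguish, together with a remainder from which it can isolate only a few agents.

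## 2 Background

**Graph Decision Networks.** A graph decision network (GDN) [1] runs a GNN on the agents' communication graph and reads each action from the corresponding node. A layer updates a node using its own state, an aggregate over its neighbours, and a global readout. On a complete graph, the orbits are the classes of agents with equal observations. Symmetry breaking means producing a prescribed multiset of actions on each orbit.

**Augmentations.** We call the extra input of an agent its *tag*. Under random node initialization (RNI) [4], tags are independent and uniform on $[0,1]$. One such tag encodes any amount of private randomness, including random gates and sampled actions. Under unique IDs [5], tags are distinct elements of a roster $[N]=\{1,\dots,N\}$.

**Notation.** Logarithms have base 2 unless indicated. Asymptotic statements are for $n\to\infty$ and are uniform in $r$. The notation $\tilde\Theta$ hides powers of $\log n$.

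## 3 The Cost of Expressive Communication

### 3.1 Aggregation Protocols

An *$r$-round protocol* for a team of $n$ agents proceeds as follows. In round $t$, the previous aggregates determine a finite commutative monoid $(M_t,\oplus)$, meaning that $\oplus$ is commutative and associative and has an identity. Each agent computes a message in $M_t$ from its observation, its tag and the previous aggregates. All agents then receive the $\oplus$-sum of the $n$ messages.

The sequence of aggregates is the *transcript*. At the end, each agent chooses an action from its observation, its tag and the transcript. All agents use the same measurable functions, which may depend on $n$ and on the task. The *cost* is the maximum of $\sum_t\log|M_t|$ over transcripts.

This model covers finite-precision GDNs that communicate through sum, mean or max readouts. In particular, it covers CommNet and IC3Net on a complete graph with fixed-point messages, since an agent can subtract its own message from the sum. It does not cover attention in which each receiver forms a different aggregate.

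### 3.2 Desired Properties

A protocol for agents with identical observations *targets* $(n_1,\dots,n_K)$, where $\sum_a n_a=n$, if exactly $n_a$ agents choose action $a$ for every $a$. We study two quantities.

- $B^{\mathrm{RNI}}_r(n,K)$ is the least $B$ such that every multiset is targeted with probability at least $2/3$ by some $r$-round RNI protocol of cost at most $B$.
- $B^{\mathrm{ID}}_r(n,K,N)$ is the least $B$ such that every multiset is targeted on all $n$-element teams in $[N]$ by some deterministic $r$-round protocol of cost at most $B$.

In the second definition, agents outside the team are silent, and members do not know who else belongs to it. This occurs when agents enter and leave, or when the environment determines who can communicate. If the team is fixed in advance, IDs solve the problem without communication.

A *joint policy* maps each joint observation to a distribution over joint actions. It is *equivariant* if permuting the observations permutes that distribution in the same way. A protocol *expresses it to accuracy $\delta$* if, for every joint observation, its output distribution is within total variation distance $\delta$ of the policy's.

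### 3.3 Optimal Trade-offs

Proofs are given in Appendix B.

**Random Node Initialization.** With noise, we obtain the dependence on rounds, team size and number of actions together.

**Theorem 1.** *For all $r\ge1$ and $2\le K\le n^{1/5}$,*
$$B^{\mathrm{RNI}}_r(n,K)=\Theta\Big(K\log n+\frac{K\log^2 n}{4^r\log K}\Big),$$
*with absolute constants. The upper bound uses only modular addition and succeeds with probability $1-o(1)$. The lower bound also holds if agents additionally have shared randomness and unique IDs from a roster of size $N\ge n^3$, with success probability $2/3$ required on every team.*

Thus $\frac12\log\log_K n\pm O(1)$ rounds are necessary and sufficient to reach cost $O(K\log n)$. The factor $\log K$ in the denominator shows an economy of scale: in one round, a group is cheaper to fill when there are many groups.

Symmetry breaking also determines the cost of universal expressivity.

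**Theorem 2.** *Fix a finite observation set, a number of actions $K\ge2$, and $\delta\in(0,1/3]$. For $r\ge2$, the least cost at which $r$-round RNI protocols can express every equivariant joint policy for $n$ agents to accuracy $\delta$ is $\Theta(\log n+4^{-r}\log^2 n)$.*

**Unique Node Identifiers.** Without randomness, the cost is polynomial for every fixed number of rounds.

**Theorem 3.** *For $K\ge2$, $r\ge1$, $n\ge2$ and $N\ge n^3$,*
$$\frac{n^{1/(r+1)}}{48}-2\;\le\;B^{\mathrm{ID}}_r(n,K,N)\;\le\;C_K\,r\,n^{1/(r+1)}\log n\,\log N,$$
*where $C_K$ depends only on $K$.*

Rounds beyond $\log n$ can be left idle, so the factor $r$ costs at most another logarithm. The hard instance uses only two actions: it asks the team to elect an exact number of leaders.

## 4 Conclusion

Noise and unique IDs can target the same multisets, but their costs differ sharply under a shared aggregate. For an unknown team from a large roster and a fixed action set, a single round with noise is asymptotically cheaper than any constant number of rounds with IDs. For a known team, IDs cost nothing. The latter is consistent with their success on the fixed team of Drone Scatter in [1].

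These results concern expressivity. We do not bound the size of the local networks or show that training finds the protocols, and we have not optimized constants. The optimal ID cost for rosters close to the team size remains open, as does the corresponding theory for receiver-dependent attention.

## References

[1] M. Morris, T. D. Barrett, A. Pretorius. Universally expressive communication in multi-agent reinforcement learning. NeurIPS, 2022.

[2] S. Sukhbaatar, A. Szlam, R. Fergus. Learning multiagent communication with backpropagation. NeurIPS, 2016.

[3] A. Singh, T. Jain, S. Sukhbaatar. Learning when to communicate at scale in multiagent cooperative and competitive tasks. ICLR, 2019.

[4] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[5] G. Dasoulas, L. Dos Santos, K. Scaman, A. Virmaux. Coloring graph neural networks for node disambiguation. IJCAI, 2020.

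[6] H. Lawrence, V. Portilheiro, Y. Zhang, S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. ICLR, 2025.

[7] L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699.

[8] R. Patil, J. Malegaonkar, H. I. Christensen. Randomness is sometimes necessary for coordination. arXiv:2605.06825.

[9] R. Zhang, R. Combes, S. Yang. Symmetry breaking over multiway channels. arXiv:2611.09466.

[10] J. S. Kang, W. Yu. Minimum feedback for collision-free scheduling in massive random access. arXiv:2007.15497.

[11] R. Song, K. M. Attiah, W. Yu. Coded downlink massive random access and a finite de Finetti theorem. arXiv:2405.08301.

[12] A. Loukas. How hard is to distinguish graphs with graph neural networks? NeurIPS, 2020.

[13] A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.

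[14] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. SODA, 2008.

[15] J. I. Munro, M. S. Paterson. Selection and sorting with limited storage. Theoretical Computer Science, 1980.

[16] A. Chakrabarti, T. S. Jayram, M. Pătraşcu. Tight lower bounds for selection in randomly ordered streams. SODA, 2008.

[17] P. Flajolet, G. N. Martin. Probabilistic counting algorithms for data base applications. JCSS, 1985.

[18] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

[19] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. Journal of Combinatorial Theory A, 1988.

[20] P. Erdős, R. Rado. Intersection theorems for systems of sets. Journal of the London Mathematical Society, 1960.

[21] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM Journal on Computing, 2016.

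[22] N. Nisan, D. Zuckerman. Randomness is linear in space. JCSS, 1996.

## Appendix A: Related Work

**Coordination and bandwidth.** The closest results [10, 11] concern a base station that already knows the team and broadcasts an assignment, including assignments to categories of fixed sizes. Our preliminary $\Omega(K\log n)$ bound is a standard counting argument of the kind used in that setting. The additional costs in Theorems 1 and 3 arise because the broadcast must be assembled by aggregation. Communication bounds for GNNs in [12, 13] concern distinguishing graphs. Our model is a multi-round relative of the aggregation model in [14].

**Selection.** Choosing the $k$ agents with the smallest tags would solve the two-action problem. Selection in streams has polynomial trade-offs between passes and space [15], and a $\log\log n$ pass threshold under random order [16]. Those lower bounds concern a specified order statistic and do not apply when any $k$ agents will do.

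**Techniques.** Sampling at geometric rates goes back to [17], and round elimination to [18]. The pattern count in Lemma 1 is a robust relative of the bound on Boolean vectors in a subspace [19]. The lower bound in Theorem 3 combines the idea of interchangeable sunflower petals [20] with a variant of density restoration [21]. Its upper bound uses an extractor-like family of maps [22]. We prove all the versions that we need.

## Appendix B: Proofs

### B.1 Theorem 1: Upper Bound

We may assume $r\le\log\log n$, leaving further rounds idle. Let action 1 have the largest target, so $n_1\ge n^{4/5}$. Agents without an action form the *pool*, and those left in it at the end take action 1. The *demand* $d_a$ of an action $a\ge2$ is the number of agents it still lacks. The pool size is therefore $m=n_1+\sum_{a\ge2}d_a$.

To *open cells* with means $\mu_1,\mu_2,\dots$, each pool agent uses fresh randomness to join cell $i$ with probability $\mu_i/m$, or to join none. This requires $\sum_i\mu_i\le m$. Adding indicator vectors reveals the occupancies. Whole cells can then be assigned to actions.

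Put $\ell=9\ln n$. By Bernstein's inequality, except with probability $2n^{-3}$, a cell of mean $\mu$ satisfies
$$|\text{occupancy}-\mu|\le\sqrt{D\ell}\qquad\text{for all }D\ge\max(\mu,\ell).\tag{1}$$
We open $O(K\log n)$ cells, so (1) holds for all of them with probability $1-o(1)$. Such an occupancy can be recovered by addition modulo $\lceil2D\rceil+1$, using $O(\log D)$ bits. The protocol gives up if a decoded occupancy violates (1).

**The first $r-1$ rounds.** Suppose all demands are at most $H_{t-1}$, where $H_0=n$. For each $a\ge2$, open a cell of mean $\max(d_a-\sqrt{H_{t-1}\ell},0)$ and assign it to $a$. The new demands lie in $[0,H_t]$, where
$$H_t=2\sqrt{H_{t-1}\ell}\le4\ell\,n^{2^{-t}}.$$
These rounds cost $O(K\sum_t\log H_{t-1})=O(K\log n)$ bits.

**The last round.** Set $D_0=\max(H_{r-1},576\ell)$ and $D_1=8\sqrt{D_0\ell}$. For $i\ge1$, set
$$D_{i+1}=\max\big(D_i/(3K),\;8\sqrt{D_i\ell}\big),$$
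stopping at the first $I$ with $D_I<576\ell$. Then $\ell\le D_{i+1}\le D_i/3$ throughout. We open three kinds of cells simultaneously, and assign them in the following order.

1. *Entry cells.* If $d_a>2D_I$, choose $i\ge1$ with $2D_i<d_a\le2D_{i-1}$. Give $a$ a cell of mean $d_a-\frac32D_i$. By (1), its remaining demand lies in $[D_i,2D_i]$.

2. *Shared banks.* For $1\le i<I$, put $u_i=D_i/(48K)$. Bank $i$ has one cell of mean $hu_i$ for each $h=1,\dots,96K$. Process the banks in increasing order. For each action whose current demand $d$ lies in $[D_i,2D_i]$, let
$$z=\big\lfloor(d-\tfrac32D_{i+1})/u_i\big\rfloor\in[24K,96K].$$
There are at least $12K-1$ disjoint pairs $\{h,z-h\}$, and fewer than $2K$ cells of the bank have been used. Assign an unused pair to the action. Its new demand differs from $\frac32D_{i+1}$ by at most
$$u_i+2\sqrt{2D_i\ell}\le\big(\tfrac1{16}+\tfrac{\sqrt2}4\big)D_{i+1}<\tfrac12D_{i+1},$$
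so it lies in $[D_{i+1},2D_{i+1}]$.

3. *Unit cells.* Every demand is now at most $2D_I<1152\ell$. We use $M=\lceil5000K\ell\rceil$ cells of mean 1. The number containing exactly one agent has expectation at least $M/e$, and variance at most $4M$ by the Efron–Stein inequality. With probability $1-o(1)$ it is at least $M/4$, which suffices to meet every remaining demand exactly.

The entry cells have total mean at most $\sum_{a\ge2}d_a$. The others have total mean $O(K\sqrt{n\ell})=o(n^{4/5})$. The pool is therefore large enough.

**Cost of the last round.** With probability $1-o(1)$, the unit cells contain at most $2M$ agents in total. There are at most $\binom{3M}{M}\le8^M$ such occupancy vectors. Take a prime $P\in(64^M,2\cdot64^M]$. A random linear map to $\mathbb Z_P$ identifies a given pair of these vectors with probability $1/P$, so some linear map is injective on them. Each agent sends the image of its indicator vector, at cost $O(M)=O(K\log n)$.

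The other cells cost $O(K\sum_{i<I}\log D_i)$. At most $\log_KD_0$ steps divide $D_i$ by $3K$. Every other step halves $\log(D_i/(64\ell))$. Hence
$$\sum_{i<I}\log D_i=O\Big(\frac{\log^2D_0}{\log K}+\log D_0+(\log\log n)^2\Big).$$
Since $\log D_0\le2^{1-r}\log n+O(\log\log n)$, the upper bound follows. ∎

### B.2 Theorem 1: Lower Bound

Take a target with every $n_a\in\{\lfloor n/K\rfloor,\lceil n/K\rceil\}$. We prove the bound for RNI protocols of cost $B$ that succeed with probability at least $3/5$.

This also covers the extra resources in the theorem. Independent uniform IDs are distinct with probability at least $1-1/n$, and an ID together with noise can be encoded as one uniform tag. Shared randomness can then be fixed by averaging.

The proof has three parts:

1. A counting argument gives $B=\Omega(K\log n)$.
2. A forecast of the final groups can be moved one round earlier, at the price of roughly squaring its error.
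3. No accurate forecast exists before the first round.

**Counting.** Each of the at most $2^B$ transcripts determines a partition of $[0,1]$ into actions. For a fixed partition, the probability of the target counts is largest when part $a$ has measure $n_a/n$. By Stirling's formula, it is at most
$$e\sqrt n\prod_a(2\pi n_a)^{-1/2}\le e\,n^{1/2-2K/5}\le e\,n^{-3K/20}.$$
A union bound gives
$$B=\Omega(K\log n).\tag{2}$$

**Forecasts.** Split the team into halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with tag lists $X$ and $Y$. The *view* $v_t$ records the aggregate of each half in each of the first $t$ rounds. It takes at most $4^B$ values. By induction, the pairs $(X,Y)$ producing a given view form a product set. Thus $X$ and $Y$ are independent given $v_t$.

For $U\subseteq[0,1]$, let $X(U)$ and $Y(U)$ count the tags in $U$, and let $\|U\|$ be $n$ times its Lebesgue measure. The distance between sets $U$ and $U'$ is $\|U\triangle U'\|$. Draw an independent uniform action $\alpha$. Let $S\subseteq[0,1]$ be the set of tags that would choose $\alpha$ under the final transcript.

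An *$(s,R,p)$-forecast at time $t$*, where $R\ge1$, assigns to each view $v_t$ a nonempty list of at most $2^s$ sets. We require that, with probability at least $p$, the protocol succeeds and $S$ is within distance $R$ of the list. There is a $(\log K,1,3/5)$-forecast at time $r$.

Given a forecast, let $T$ be the list member nearest to $S$, breaking ties in a fixed order. For $\eta\in(0,1)$, put
$$W=6R+2B+\log(K/\eta).$$
Call $(X,Y,\alpha)$ *good* if
$$\|S\triangle T\|\le R\quad\text{and}\quad|X(T)+Y(T)-n_\alpha|\le W.$$
There are at most $4^BK$ possible pairs $(S,T)$. By the Chernoff bound, a fixed set $U$ with $\|U\|\le R$ contains at least $W$ tags with probability at most $2^{-W}$. Therefore
$$\Pr[\text{good}]\ge p-\eta.\tag{3}$$

**Lemma 1 (round elimination).** *Let $j\ge1$ be an integer and $\eta\in(0,1)$. Given an $(s,R,p)$-forecast at time $t\ge1$, define $W$ as above and put*
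$$J=jK,\qquad\theta=\frac{\eta^2}{8}(eK)^{-4j/\eta},\qquad Q=\frac{2500\,K\,16^s\,W^2}{\theta^3}\Big(\frac{e\sqrt n\,4^B}{\eta}\Big)^{2/J}.$$
*Then there is a $\big(\log\frac1{\eta\theta^2},\,11Q,\,p-6\eta\big)$-forecast at time $t-1$.*

*Proof.* Write $v=v_{t-1}$. On the finite collection of sets appearing in the lists, define the sub-probability measure
$$\nu(U)=\Pr[\text{good and }T=U\mid v,X].$$
Call $U$ *$X$-heavy* if the ball of radius $Q$ around it has $\nu$-mass at least $\theta$, and *light* otherwise. Call $(v,X)$ *diffuse* if the light sets have total mass at least $\eta$. Steps 1 and 2 show that
$$\Pr[(v,X)\text{ is diffuse}]\le\eta.\tag{4}$$

A sequence of pairs $(T_1,T_1'),\dots,(T_h,T_h')$ is *triangular* if there are disjoint sets $C_1,\dots,C_h$ such that:

- $\mathbf 1_{T_l}-\mathbf 1_{T_l'}$ is identically $1$ or identically $-1$ on $C_l$, and vanishes on $C_i$ for $i<l$;
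- $\prod_{l\le h}\|C_l\|\ge(Q\theta/8)^h$.

Consider the following experiment. Draw $(v,X)$, and then draw $2J$ independent copies of $(Y,\alpha)$ from their law given $v$. Run the protocol on $X$ with each copy. Let $\mathcal A$ be the event that all $2J$ triples are good and their sets $T$, taken in consecutive pairs, form a triangular sequence.

*Step 1: given a diffuse $(v,X)$, the event $\mathcal A$ has probability at least $(\theta/2)^J$.*

Let $E$ be the set of points $z$ with $\nu\{U:z\in U\}>2/K$. Every point belongs to $S$ with conditional probability exactly $1/K$. So, for $z\in E$, the triple is good and $z\in T\setminus S$ with probability more than $1/K$. Integrating over $z$ gives $\|E\|\le KR\le Q/4$.

Suppose the first $h<J$ pairs are triangular, with sets $C_i$ disjoint from $E$. Choose independent uniform points $z_i\in C_i$. The number of these points in $U$ has $\nu$-integral at most $2J/K=2j$. Put $u=4j/\eta$. By Markov's inequality, light sets containing at most $u$ of the points have mass at least $\eta/2$. The number of membership patterns that they induce on the points is at most
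$$\sum_{i\le u}\binom Ji\le K^u(1+1/K)^J\le(eK)^u.$$

By Cauchy–Schwarz, pairs of light sets with the same pattern have $(\nu\times\nu)$-mass at least $\eta^2(eK)^{-u}/4=2\theta$. Pairs of light sets within distance $Q$ have mass at most $\theta$. Thus a mass of at least $\theta$ consists of pairs that are more than $Q$ apart and agree on all the $z_i$.

A fixed pair $(U,U')$ agrees on the random points with probability
$$\pi(U,U')=\prod_{i\le h}\frac{\|C_i\setminus(U\triangle U')\|}{\|C_i\|}.$$
Averaging over the points shows that pairs with distance greater than $Q$ and $\pi\ge\theta/2$ have mass at least $\theta/2$.

Any such pair extends the sequence. Remove $U\triangle U'$ from each old $C_i$. For $C_{h+1}$, take the larger of $U\setminus U'$ and $U'\setminus U$, and remove $E$. Then $\|C_{h+1}\|\ge Q/4$, so the product of norms is multiplied by at least $Q\theta/8$. Repeating this $J$ times proves Step 1.

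*Step 2: $\mathcal A$ is unlikely.*

Fix a triangular sequence of length $J$, and $J$ intervals of length $4W$. We bound the unconditional probability that $X(T_l)-X(T_l')$ lies in the $l$-th interval for every $l$.

First replace $X$ by a Poisson process with the same expected size, which is at least $n/3$. Reveal the points outside $\bigcup_lC_l$, and then those in $C_J,C_{J-1},\dots,C_1$. When $C_l$ is revealed, the $l$-th difference is $\pm X(C_l)$ plus a known number. A Poisson variable of mean $\lambda$ takes each value with probability at most $\lambda^{-1/2}$. The $l$-th condition therefore holds with conditional probability at most $5W\sqrt{3/\|C_l\|}$.

The Poisson process has exactly its expected size with probability at least $1/(e\sqrt n)$. So, for the original $X$, all the conditions hold with probability at most
$$e\sqrt n\,\big(25W/\sqrt{Q\theta}\big)^J.\tag{5}$$

Now fix $v$, the next aggregate of $X$, and the $2J$ copies of $(Y,\alpha)$. These determine the time-$t$ list for each copy, leaving at most $4^{sJ}$ possible sequences of sets. For each sequence, goodness confines the $J$ differences to fixed intervals of length $4W$.

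Drop the requirement that the original run produces the fixed view and aggregate, and apply (5). Average over the copies, whose law depends only on $v$. Finally, sum over the at most $4^B$ choices of view and aggregate. This gives
$$\Pr[\mathcal A]\le e\sqrt n\,4^B\big(25\cdot4^sW/\sqrt{Q\theta}\big)^J\le\eta\,(\theta/2)^J.$$
Together with Step 1, this proves (4).

*Step 3: a list depending only on $v$.*

The same argument applies with $X$ and $Y$ exchanged. By (3) and (4), with probability at least $p-5\eta$, the protocol succeeds, the triple is good, and $T$ is both $X$-heavy and $Y$-heavy. Here we use that the proof of (3) bounds the probability of success and goodness together.

Let $\Lambda_X$ be a maximal family of $X$-heavy sets with pairwise distances greater than $2Q$. Their radius-$Q$ balls are disjoint, so $|\Lambda_X|\le1/\theta$. Define $\Lambda_Y$ in the same way. On the event above, some $U\in\Lambda_X$ is within $2Q$ of $T$, and hence within $4Q$ of $\Lambda_Y$.

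Call $U$ *popular* if, given $v$, it is within $4Q$ of $\Lambda_Y$ with probability at least $\eta\theta$. By conditional independence, the probability that some unpopular member of $\Lambda_X$ is within $4Q$ of $\Lambda_Y$ is at most $\eta$.

Let $\Lambda(v)$ be a maximal family of popular sets with pairwise distances greater than $8Q$. Each member of $\Lambda_Y$ is within $4Q$ of at most one of them. Taking expectations gives $|\Lambda(v)|\,\eta\theta\le1/\theta$. If the family is empty, add an arbitrary set. With probability at least $p-6\eta$, the protocol succeeds and $S$ is within $R+2Q+8Q\le11Q$ of $\Lambda(v)$. ∎

**Eliminating all rounds.** Put
$$\beta=\max(B/K,\log n),\qquad\kappa=\log(eK),\qquad g=\sqrt{\beta\kappa},\qquad j=\big\lceil\sqrt{\beta/\kappa}\big\rceil.$$
Since $1\le\kappa\le\beta$, each of $j\kappa$, $B/J$, $(\log n)/J$, $\log K$ and $\log B$ is $O(g)$.

Apply Lemma 1 a total of $r$ times, taking $\eta=1/(40i^2)$ in the $i$-th application. The total loss of probability is less than $1/4$. Starting from $s_0=\log K$ and $R_0=1$, the parameters satisfy
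$$s_i=O(i^2g),\qquad\log R_i\le2\log R_{i-1}+O(i^2g).$$
Because $\sum_i i^22^{-i}$ converges, both $s_r$ and $\log R_r$ are $O(2^rg)$.

At time 0 the list is fixed. Apply (3) with $\eta=1/100$. With probability at least $1/3$, one of $2^{O(2^rg)}$ fixed sets has a tag count within $W=2^{O(2^rg)}$ of $n_\alpha$.

For a fixed set, this has probability $O(W/\sqrt{n/K})$. The bound is trivial if $W\ge n_\alpha/3$. Otherwise every relevant value lies in $[2n_\alpha/3,\,0.7n]$, where Stirling's formula bounds each binomial probability by $O(n_\alpha^{-1/2})$.

It follows that $2^rg=\Omega(\log n)$, so
$$\beta=\Omega\Big(\frac{\log^2n}{4^r\log K}\Big).$$
By (2), $B=\Omega(K\beta)$. This proves the lower bound. ∎

### B.3 Theorem 2

*Proof.* For the lower bound, take the policy that always chooses a uniformly random arrangement of the balanced multiset. A protocol expressing it targets that multiset with probability at least $2/3$ when all observations are equal. Appendix B.2 applies.

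For the upper bound, suppose there are $q$ observations. The *table* of a joint action records how many agents with each observation take each action. Under an equivariant policy, the law of the table depends only on the observation histogram. Given the table, all arrangements are equally likely.

In the first round, sum the observation indicators. Also sum independent uniform residues modulo $P=\lceil2(n+1)^{qK}/\delta\rceil$, using separate bits of the tags. This costs $O(\log n)$ bits and gives everyone the histogram and a common uniform seed. There are at most $(n+1)^{qK}$ tables, so the seed can select one from a distribution within $\delta/2$ of the required law.

In the remaining $r-1$ rounds, run the protocol of Appendix B.1 in parallel on the observation classes. Above a constant class size, it fails with probability at most $\delta/(2q)$. A smaller class can instead place its agents in a sufficiently large constant number of cells. Except with the same probability, each agent is alone and can be assigned individually.

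The protocol treats the agents in a class symmetrically. Conditional on the table and on success, the arrangement is therefore uniform. The total error is at most $\delta$, and the cost is $O(\log n+4^{-r}\log^2n)$. ∎

### B.4 Theorem 3: Upper Bound

Put $u=\lceil n^{1/(r+1)}\rceil$ and $w=K4^Ku$. We maintain a pool of $m$ undecided agents, and demands for all $K$ actions that sum to $m$. In every round, the aggregate includes the $2w$ smallest IDs in the pool. Taking a union and keeping its $2w$ smallest elements is a commutative monoid operation. If $m\le2w$, this reveals the whole pool and finishes the task.

Suppose $m>2w$. A map $[N]\to[w]$ divides the pool into cells. Call a cell *large* if it has more than $m/(Ku)$ agents, and *small* otherwise. There are fewer than $w/4^K$ large cells. For a random map, a union bound over sets of agents and sets of cells gives
$$\Pr[\text{large cells contain at least }m/K\text{ agents}]\le2^m2^w(4^{-K})^{m/K}\le2^{-m/2}.$$
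There are at most $N^m$ pools of size $m$. Hence there is a family of $\lceil2\log N\rceil+1$ maps such that, for every such pool, some map puts fewer than $m/K$ agents in large cells.

Aggregate the occupancies under all these maps and select the first suitable one. Assign its large cells to the action with the greatest demand. Then assign small cells one at a time to any action with enough room. If a cell fits nowhere, the total remaining demand is less than $m/u$. The unassigned agents form the next pool.

Thus $m\le u^2$ at the start of the last round, and small cells then have at most $u/K$ agents. In that round, set aside the $2w$ agents whose IDs were revealed before assigning the cells. The total remaining demand stays at least $2w\ge u$, so every small cell fits somewhere. The agents set aside fill the remaining places individually.

Each round costs $O(w\log N\log n)$ bits. ∎

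### B.5 Theorem 3: Lower Bound

Let $c=\lfloor n^{1/(r+1)}/48\rfloor$. If $c<2$, there is nothing to prove. Otherwise put
$$L=6c,\qquad\rho_t=(L/4)^t,\qquad k=5\cdot8^rc.$$
Suppose that a protocol uses monoids with at most $2^{c-1}$ elements and, on every team, sends exactly $k$ agents to action 1. We derive a contradiction. This shows that targeting $(k,n-k,0,\dots,0)$ costs more than $c-1$ bits.

Write $\lambda(Z)=|Z|/N$ for $Z\subseteq[N]$. We evaluate the protocol formally on lists of IDs, including lists with repetitions. A list of length $n$ without repetitions is a valid team.

**The invariant.** For $t=0,\dots,r$, we construct a distribution $\mu_t$ on *blocks*, a distribution $\nu_t$ on *paddings*, an integer $m_t$, and a set $D_t\subseteq[N]$. Blocks and paddings are lists without repetitions, of a fixed length under each distribution. They satisfy the following conditions.

**(a)** A $\mu_t$-block has length at most $L^t$. Any $i$ of its coordinates take prescribed values with probability at most $(2^t/N)^i$.

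**(b)** Every $\mu_t$-block avoids $D_t$. For $Z\subseteq[N]\setminus D_t$, a block avoids $Z$ with probability at most $e^{-\rho_t\lambda(Z)}$. For $t\ge1$, we have $D_{t-1}\subseteq D_t$ and $\lambda(D_t\setminus D_{t-1})\le c/\rho_t$.

**(c)** The distribution $\nu_t$ is obtained by drawing a fixed number, at most $L$, of independent blocks from each of $\mu_0,\dots,\mu_{t-1}$, and conditioning on an event of probability at least $2^{-9ct}$.

**(d)** We have $m_t\ge n/L^t-2$. All lists consisting of a padding in the support of $\nu_t$ and $m_t$ blocks in the support of $\mu_t$ have length $n$ and produce the same first $t$ aggregates.

For $t=0$, take a block to be one uniform ID, let the padding and $D_0$ be empty, and set $m_0=n$. Since $n/L^r\ge48\cdot8^rc$, condition (d) always gives $m_t>k\ge L$.

We will use the following collision bound. Append independent blocks to a list without repetitions, reaching length at most $n$. Suppose each new coordinate takes each value with probability at most $2^{r+1}/N$. Then
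$$\Pr[\text{some ID is repeated}]\le n^22^r/N\le2^r/n\le1/10.\tag{6}$$

**Step 1: choosing an aggregate.** Assume the invariant for some $t<r$. The common transcript fixes the next message function. Let $\varphi$ map a list of IDs to the aggregate of their messages.

Draw a padding $F\sim\nu_t$ and independent blocks $x=(x_1,\dots,x_L)\sim\mu_t^L$. For $I\subseteq[L]$ and a monoid element $y$, call $(I,y)$ *common* if
$$\Pr[(F,x_I)\text{ has no repetitions and }\varphi(x_I)=y]\ge2^{-L-c-1}.$$
There are at most $2^{L+c-1}$ pairs $(I,y)$. So the probability that $(F,x)$ has no repetitions but some $(I,\varphi(x_I))$ is not common is at most $1/4$.

By (6), with probability at least $1/2$, the list $x$ has no repetitions and every $(I,\varphi(x_I))$ is common. Restrict further to the most likely value $y^*$ of $\varphi(x)$. The resulting event $\mathcal E$ depends only on $x$, and $\Pr[\mathcal E]\ge2^{-c}$.

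**Step 2: the new blocks.** Consider $I\subseteq[L]$ with $|I|\le L/2$, a possible value $v$ of $x_I$, and $Z\subseteq[N]\setminus D_t$. Define
$$P(I,v,Z)=\Pr[\mathcal E,\text{ and }x_i\text{ avoids }Z\text{ for all }i\notin I\mid x_I=v].$$
Choose $(I,v,Z)$ to maximize
$$\Phi(I,v,Z)=2^{-|I|}\,e^{\rho_{t+1}\lambda(Z)}\,P(I,v,Z).$$
Taking $I=Z=\emptyset$ shows that the maximum is at least $2^{-c}$. By (b) and independence, $P(I,v,Z)\le e^{-2\rho_{t+1}\lambda(Z)}$. The maximizer therefore satisfies
$$|I|\le c,\qquad e^{\rho_{t+1}\lambda(Z)}\le2^c,\qquad P(I,v,Z)\ge2^{-2c}.\tag{7}$$

Let $\mu_{t+1}$ be the law of the concatenation of $(x_i)_{i\notin I}$, given $x_I=v$ and the event defining $P(I,v,Z)$. Put $D_{t+1}=D_t\cup Z$. Enlarging $Z$ cannot increase $\Phi$. Together with (7), this proves (b).

For $J$ disjoint from $I$, the conditional law of $x_J$ has density at most $2^{|J|}$ with respect to $\mu_t^J$. If $|I\cup J|\le L/2$, this holds because fixing $x_J$ as well cannot increase $\Phi$. Otherwise $|J|>2c$, and it follows from the last inequality in (7). Any $i$ coordinates of a new block lie in at most $i$ old blocks, so (a) follows.

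By construction, every new block $G$ satisfies
$$\varphi(v)\oplus\varphi(G)=y^*.\tag{8}$$

**Step 3: the new padding.** Write
$$m_t-|I|=(L-|I|)\,m_{t+1}+h,\qquad0\le h<L-|I|.$$
Then $m_{t+1}\ge m_t/L-1\ge n/L^{t+1}-2$. Starting from $F\sim\nu_t$, form $\nu_{t+1}$ by three successive conditionings of the joint distribution.

1. Append $|I|$ independent $\mu_t$-blocks. Condition on having no repetitions and on these blocks having aggregate $\varphi(v)$. The value $v$ extends to a point of $\mathcal E$, so $(I,\varphi(v))$ is common. This event thus has probability at least $2^{-L-c-1}$.
2. Append $h$ more independent $\mu_t$-blocks and condition on having no repetitions. By (6), this has probability at least $1/2$.
3. Condition on the most likely aggregate of $F$ together with those $h$ blocks. This has probability at least $2^{-(c-1)}$.

The product of these probabilities is at least $2^{-8c-1}\ge2^{-9c}$, proving (c).

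A new padding and $m_{t+1}$ new blocks consist of an old padding and $m_t$ old blocks. They therefore have length $n$ and produce the same first $t$ aggregates. In round $t+1$, the padding contributes a fixed aggregate with $\varphi(v)$ as a summand. By (8), replacing one new block by another leaves the total unchanged. This proves (d) and completes the induction.

**Step 4: the contradiction.** Let $S$ be the set of IDs that choose action 1 under the common final transcript. There are two cases.

*A $\mu_r$-block meets $S$ with probability at least $1/2$.* Draw a padding from $\nu_r$, and $m_r$ independent blocks conditioned to meet $S$. By (6), some outcome is a valid team. At least $m_r>k$ of its agents choose action 1, a contradiction.

*A $\mu_r$-block avoids $S$ with probability greater than $1/2$.* By (b), $\lambda(S\setminus D_r)\le1/\rho_r$. Since $L/4\ge3$ and $c\ge2$, for each $t<r$ we obtain
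$$\lambda(S\setminus D_t)\le\frac1{\rho_r}+\sum_{i=t+1}^r\frac c{\rho_i}\le\frac{2c}{\rho_{t+1}}.$$
For a block $G\sim\mu_t$, expand $2^{|G\cap S|}$ as a product over its coordinates. The block avoids $D_t$, so (a) gives
$$\mathbb E\,2^{|G\cap S|}\le\big(1+2^t\lambda(S\setminus D_t)\big)^{L^t}\le\exp\big(8^{t+1}c/L\big).$$
By (c), a padding $F\sim\nu_r$ satisfies
$$\mathbb E\,2^{|F\cap S|}\le2^{9cr}\exp\Big(c\sum_{t<r}8^{t+1}\Big)\le2^{4\cdot8^rc}.$$
Markov's inequality shows that $|F\cap S|<k$ with probability at least $1/2$.

Append $m_r$ independent blocks conditioned to avoid $S$. By (6), some outcome is a valid team in which fewer than $k$ agents choose action 1. This is again a contradiction. ∎
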